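# Minimax-Optimal Online Monitoring of Dependent Dynamic Processes under Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Healthcare and engineering systems often have to choose, in each of $T$ cycles, which $M$ of $N$ units to monitor. For units whose $p$-dimensional regression models are combinations of $K$ canonical models, Kosolwattana, Wang and Lin (2023) state a regret bound of order $K(N+p)\sqrt T\ln T$, conditional on a proper initialization. This study removes that condition and determines the optimal rate. When features may depend on the monitoring history, the minimax regret is

$$\sqrt{(N-M)\,T\,\min\{H,\ \sqrt{MpH},\ MpK\}},\qquad H=K(N+p),$$

up to one logarithmic factor. This holds for every capacity $M<N$, every rank $2\le K\le\min\{N,p\}$, and every horizon beyond a polynomial threshold. The rate also improves by polynomial factors on what recent semi-bandit and adaptive linear bandit results give for this problem.

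## 1. Introduction

Consider $N$ patients or machines whose health evolves over time, and a budget that allows only $M$ of them to be examined per cycle. The budget should go to the units in the most severe condition, but a unit's condition is seen only when it is examined. Units often share a few progression mechanisms, so examining one can be informative about the others.

Kosolwattana, Wang and Lin (2023) model this dependency by a coefficient matrix of rank $K$. Their Theorem 1 bounds the regret of the CL-UCB algorithm by $\tilde O(H\sqrt T)$, where $H=K(N+p)$ counts the parameters. Three issues remain. The theorem needs an initialization from which alternating least squares converges to the truth. Its leading term does not show how the capacity affects the difficulty. Finally, without a lower bound, the value of the shared structure is unknown.

We address these issues with an algorithm called Collaborative Learning with Model Aggregation (CL-MA). Its performance is governed by

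$$G=\min\{H,\ \sqrt{MpH},\ MpK\}.$$

Our contributions are the following.

- We prove a regret bound with leading term $\sqrt{(N-M)GT}\,\ln(NT)$. It needs no initialization, eigenvalue or feature-distribution assumption.
- We prove a lower bound of order $\sqrt{(N-M)GT}$. Each of the three terms in $G$ is therefore necessary.
- We show that a large population does not make the canonical models free to learn. For fixed $K\ge2$ and $N\ge Mp$, not knowing them multiplies the minimax regret by about $\sqrt p$.

Section 2 discusses earlier work. Section 3 gives the algorithm and the theorems. Section 4 compares guarantees in three monitoring scenarios, and Section 5 concludes. All proofs are in the appendices.

## 2. Literature Review

Section 2.1 covers methods that use low rank. Section 2.2 covers general bandit methods that apply to our problem. All bounds are translated into our notation.

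### 2.1 Collaborative Monitoring and Low-Rank Bandits

The federated version of CL-UCB (Kosolwattana et al. 2024) has a bound of the same form as the original and also relies on local convergence. Low-rank matrix bandits (Jun et al. 2019, Lu et al. 2021) treat one selection per cycle, with regret of order $(N+p)^{3/2}\sqrt{KT}$. In multi-task linear bandits (Yang et al. 2021, Hu et al. 2021), every task is played in every cycle, so tasks do not compete for a budget.

Our modeling step fits a ridge regression to the predictions of an online forecaster. This is the online-to-confidence-set idea of Abbasi-Yadkori et al. (2012), which Lu et al. (2021) applied to a net of low-rank matrices.

### 2.2 Semi-Bandits and Adaptive Features

Running LinUCB separately on each unit, with the confidence sets of Abbasi-Yadkori et al. (2011), gives $\tilde O(p\sqrt{MNT})$. SquareCB.Comb (Qin and Zhang 2026), applied to a net of rank-$K$ matrices, gives $\tilde O(\sqrt{MNHT})$. That result allows correlated outcomes within a cycle, whereas we use independent measurement errors.

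The closest work in technique is Jin (2026), which settles linear contextual bandits with adaptive action sets up to logarithms. It applies here when $M=1$ and gives $\tilde O(N^{1/4}\sqrt{NpT})$. We borrow three ideas from it:

- experts indexed by short lists of repairs;
- a bonus that charges uncertainty to the actions actually played;
- in the lower bound, hiding a whitened estimation error among Gaussian decoys.

Our upper bound makes the number of repairs depend on $H$ instead of $Np$, and it aggregates experts without losing a factor $\sqrt M$. Our lower bound must also conceal the low-rank structure for the entire horizon, which requires a new construction.

The aggregation rule belongs to the EXP4 family (Auer et al. 2002, Kale et al. 2010). It uses the variance bonus of Beygelzimer et al. (2011) and a quadratic multiplier in the manner of Catoni (2012).

## 3. Method

Table 1 lists the recurring notation. The letters $C$ and $c$ without subscripts denote positive absolute constants, and $\|x\|_V^2=x^\top Vx$.

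**Table 1. Notation**

| Notation | Definition | Description |
|---|---|---|
| $\Theta$ | $[\beta_1,\dots,\beta_N]$ | Coefficient matrix |
| $f_{t,i}$ | $x_{t,i}^\top\beta_i$ | Expected reward of monitoring unit $i$ |
| $N_0$ | $N-M$ | Number of unmonitored units |
| $M_0$ | $\min\{M,N_0\}$ | Most swaps between two selections |
| $H$ | $K(N+p)$ | Parameter count |
| $G$ | $\min\{H,\sqrt{MpH},MpK\}$ | Complexity in the regret |
| $\iota$ | $\ln(6NT/\delta)$ | Logarithmic factor, $\delta\in(0,1)$ |

### 3.1 Problem Statement

The integers $T$, $1\le M<N$ and $1\le K\le\min\{N,p\}$ are known. Unit $i$ has an unknown coefficient vector $\beta_i=Qc_i$ with $\|\beta_i\|\le1$. Here $Q\in\mathbb R^{p\times K}$ holds the canonical models and $c_i\in\mathbb R^K$ is a membership vector.

In cycle $t$, the learner sees features $x_{t,1},\dots,x_{t,N}\in\mathbb R^p$ of norm at most one. They come from an unknown rule that may depend on $\Theta$ and on earlier selections and outcomes. Fixed sequences, such as basis functions of time, are a special case. An *instance* consists of $\Theta$ and a feature rule.

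The learner chooses $a_t\in\mathcal A=\{a\in\{0,1\}^N:\sum_i a_i=M\}$. For each monitored unit it observes $y_{t,i}=f_{t,i}+\epsilon_{t,i}$. Given the past, the current features and $a_t$, the errors are independent and 1-sub-Gaussian. The cumulative regret is

$$R(T)=\sum_{t=1}^T\langle a_t^*-a_t,f_t\rangle,\qquad a_t^*\in\arg\max_{a\in\mathcal A}\langle a,f_t\rangle .$$

Each summand lies in $[0,2M_0]$.

### 3.2 The CL-MA Framework

The modeling phase maintains a finite family $\mathcal E$ of models. Before each selection, model $e$ provides predictions $g_t^e\in\mathbb R^N$. All models share one width vector $w_t\in[0,2]^N$. We call $e$ *accurate* if

$$|g^e_{t,i}-f_{t,i}|\le w_{t,i}\quad\text{for all }t\text{ and }i.$$

The monitoring phase combines the recommendations of the models. It needs only that some model turns out to be accurate. Which one does so may depend on the whole history.

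### 3.3 Health Modeling

**Smoothed outcomes.** Fix a set $I$ of units and a finite dictionary $\mathcal D$ of tuples $(\beta_i')_{i\in I}$ of vectors in the unit ball. Order the observations on $I$ by cycle, and by unit within a cycle. At each observation, give every tuple a weight proportional to $\exp(-S/4)$, where $S$ is its sum of squared errors on the earlier observations. The *smoothed outcome* $\tilde y_{t,i}$ is the weighted average of the predictions $x_{t,i}^\top\beta_i'$.

**Lemma 1.** *Suppose that some tuple satisfies $\|\beta_i'-\beta_i\|\le1/(NT)$ for all $i\in I$. With probability at least $1-2\delta$,*

$$\sum_t\sum_{i\in I}a_{t,i}(\tilde y_{t,i}-f_{t,i})^2\le12\big(\ln|\mathcal D|+2\ln(1/\delta)+1\big).$$

Let $\mathcal U$ be a $1/(2NT)$-net of the operator-norm unit ball of $\mathbb R^{p\times K}$. Let $\mathcal C$ be such a net of the unit ball of $\mathbb R^K$. By the volume bound, both can be chosen inside their balls with $\ln|\mathcal U|\le pK\iota$ and $\ln|\mathcal C|\le K\iota$. Put

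$$\mathcal D_0=\{(Uc_1',\dots,Uc_N'):U\in\mathcal U,\ c_i'\in\mathcal C\},\qquad \ln|\mathcal D_0|\le H\iota .$$

We may take $Q$ to have orthonormal columns, so that $\|c_i\|\le1$. Hence $\mathcal D_0$ satisfies the hypothesis of Lemma 1.

**Ridge models.** Let $V_{t,i}=I_p+\sum_{t'<t}a_{t',i}x_{t',i}x_{t',i}^\top$. A ridge model keeps a vector $\theta_i$ for each unit, initially zero. After unit $i$ is monitored in cycle $t$, it updates

$$\theta_i\leftarrow V_{t+1,i}^{-1}\big(V_{t,i}\theta_i+x_{t,i}\tilde y_{t,i}\big).\tag{1}$$

Its prediction is $x_{t,i}^\top\theta_i$, clipped to $[-1,1]$. For a parameter $\alpha>0$, the width is

$$w_{t,i}=\min\{2,\ \alpha\|x_{t,i}\|_{V_{t,i}^{-1}}\}.$$

A *repair* is a triple $(t,i,s)$ with $s\in\{-1,1\}$. Just before the prediction in cycle $t$, it applies

$$\theta_i\leftarrow\theta_i+s\alpha\,V_{t,i}^{-1}x_{t,i}\big/\|x_{t,i}\|_{V_{t,i}^{-1}}.\tag{2}$$

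It does nothing if $x_{t,i}=0$.

**Three families.** Each term of $G$ has its own family.

- **Family I**, for $H$. Each tuple in $\mathcal D_0$ is a model that predicts $x_{t,i}^\top\beta_i'$. The width is $1/(NT)$.
- **Family II**, for $\sqrt{MpH}$. Outcomes are smoothed jointly over $\mathcal D_0$, and $\alpha^2=\iota\sqrt{H/(Mp)}$. There is one ridge model for each list of at most $25\sqrt{MpH}$ repairs, with repetitions allowed.
- **Family III**, for $MpK$. There is one ridge model for each $U\in\mathcal U$. It smooths each unit separately over $\{Uc':c'\in\mathcal C\}$ and makes no repairs. Here $\alpha^2=49K\iota$.

If $M\le N/2$, we use a family whose term equals $G$. If $M>N/2$, we use Family I. In the latter case $H\le2Np\le4Mp$, so $H\le4G$.

**Lemma 2.** *The chosen family satisfies $\ln|\mathcal E|\le25G\iota$. Under any monitoring strategy, it contains an accurate model with probability at least $1-2\delta$. If it is Family II or III, then always*

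$$\sum_t\langle a_t,w_t\rangle\le10\,\iota\sqrt{NGT}.$$

### 3.4 Exploration Strategy for Health Monitoring

We use dependent rounding (Gandhi et al. 2006). Given $\pi\in[0,1]^N$ with coordinate sum $M$, it returns a random $a\in\mathcal A$ with $\mathbb Ea=\pi$ and $\operatorname{Cov}(a_i,a_j)\le0$ for $i\ne j$. Set

$$L=26G\iota,\qquad \eta=\min\Big\{\sqrt{\tfrac{L}{N_0T}},\ \tfrac1{48M_0}\Big\},\qquad\gamma=8\eta^2N_0,\qquad\psi(z)=1+z+\tfrac{z^2}2 .$$

If $T<16L$, the algorithm selects units arbitrarily. Otherwise $\gamma\le1/2$, and it proceeds as follows.

**Algorithm 1 (CL-MA).** Set $W_1(e)=1$ for all $e\in\mathcal E$. In each cycle $t$:

1. Observe the features. For each $e$, compute $a_t^e\in\arg\max_{a\in\mathcal A}\langle a,g_t^e+w_t\rangle$.
2. Normalize $W_t$ to a distribution $\rho_t$. Put $\bar a_t=\sum_e\rho_t(e)a_t^e$ and $\pi_t=(1-\gamma)\bar a_t+\gamma\frac MN\mathbf 1$.
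3. Draw $a_t$ from $\pi_t$ by dependent rounding, and observe the outcomes.
4. For each $e$, compute
$$Z_t^e=\sum_i(a^e_{t,i}-\bar a_{t,i})\Big(\frac{a_{t,i}y_{t,i}}{\pi_{t,i}}+2w_{t,i}\Big),\qquad v_t^e=\sum_i\frac{(a^e_{t,i}-\bar a_{t,i})^2}{\pi_{t,i}}.$$
5. Set $W_{t+1}(e)=W_t(e)\,\psi(\eta Z_t^e)\exp(2\eta^2v_t^e)$, and update the models.

**Proposition 1.** *Let $T\ge16L$. Outside an event of probability $3\delta$, if some model is accurate, then*

$$R(T)\le C\Big(\sqrt{N_0TL}+M_0L+\sum_t\langle\pi_t,w_t\rangle\Big).$$

The first term has no factor $\sqrt M$. The reason is that the scores $Z_t^e$ have average variance $O(N_0)$, while their squared means can be charged to the regret and the widths.

### 3.5 Regret Analysis

**Theorem 1.** *For every instance and every $T$, with probability at least $1-6\delta$, CL-MA satisfies*

$$R(T)\le C\Big(\sqrt{(N-M)\,G\,T}+M_0G\Big)\ln\frac{6NT}{\delta}.$$

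The first term dominates once $T\ge M_0G$. The next theorem shows that it cannot be improved.

**Theorem 2.** *Let $2\le K\le\min\{N,p\}$, $1\le M<N$ and $T\ge CN^7p^4$. For every algorithm there is an instance, with standard normal errors and $\|\Theta\|_F\le1$, on which*

$$\mathbb E R(T)\ge c\sqrt{(N-M)\,G\,T}.$$

Taking $\delta=1/T$ in Theorem 1 gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, the minimax expected regret lies between $c\sqrt{(N-M)GT}$ and $C\sqrt{(N-M)GT}\,\ln(NT)$.*

For $M\le N/2$ there are three regimes.

| Regime | Minimax regret, up to $\ln(NT)$ |
|---|---|
| $H\le Mp$ | $\sqrt{NHT}$ |
| $Mp\le H\le MpK^2$ | $(MpH)^{1/4}\sqrt{NT}$ |
| $H\ge MpK^2$ | $\sqrt{MNpKT}$ |

Up to constants and logarithms, our leading term is smaller than the earlier bounds by at least the following factors:

- $\sqrt{H/N}\ge\sqrt K$ against CL-UCB;
- $\sqrt M$ against SquareCB.Comb;
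- $\sqrt{p/K}$ against unit-by-unit LinUCB;
- $(Np/H)^{1/4}$ against Jin (2026), when $M=1$.

Now fix $K\ge2$ and let $N\ge Mp$. The minimax regret is then about $\sqrt{MNpT}$. If $Q$ were known, the features could be projected to $K$ dimensions, and the rate would be $\sqrt{MNT}$. The ratio $\sqrt p$ persists however large the population is.

### 3.6 Implementation Issues and Scope

CL-MA enumerates exponentially many models, so the results concern statistical performance and not running time. It does not use the similarity graph of CL-UCB, which improves only logarithmic factors in that algorithm's bound.

For $M\le N/2$, the lower bound uses features that react to past outcomes. We do not claim it for features fixed in advance or for $K=1$. We have not optimized its horizon threshold.

## 4. Comparison in Monitoring Scenarios

This comparison is analytic, and we report no simulations. Table 2 gives the coefficient of $\sqrt T$, without constants or logarithms, in one scenario from each regime. The first scenario has the one-third capacity used in the Alzheimer's disease study of Kosolwattana, Wang and Lin (2023).

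**Table 2. Regret guarantees**

| $(M,\,p,\,K)$ | CL-UCB | LinUCB | SquareCB.Comb | Jin (2026) | CL-MA and lower bound |
|---|---|---|---|---|---|
| $(N/3,\,N^{1/2},\,N^{1/4})$ | $N^{5/4}$ | $N^{3/2}$ | $N^{13/8}$ | n/a | $N^{9/8}$ |
| $(1,\,N,\,N^{1/2})$ | $N^{3/2}$ | $N^{3/2}$ | $N^{5/4}$ | $N^{5/4}$ | $N^{9/8}$ |
| $(N^{1/4},\,N^{1/4},\,2)$ | $N$ | $N^{7/8}$ | $N^{9/8}$ | n/a | $N^{3/4}$ |

The best earlier guarantee differs from row to row. CL-MA improves on it by a power of $N$ in each case.

## 5. Conclusion

We have determined, up to one logarithmic factor, the long-horizon minimax regret of monitoring a low-rank population with adaptive features. The result covers all capacities and all ranks $K\ge2$, and it needs no initialization. Attaining the rate in polynomial time is left open, as are the rank-one case and the exact value of a similarity graph.

## Appendix A. Proof of Lemma 1

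Index the pairs $(t,i)$ with $i\in I$ in order by $j$. For a tuple $\beta'$, let $d_j(\beta')=a_{t,i}x_{t,i}^\top(\beta_i'-\beta_i)\in[-2,2]$. Define

$$\Phi_j=\frac1{|\mathcal D|}\sum_{\beta'}\exp\sum_{j'\le j}\Big(\tfrac12d_{j'}(\beta')\epsilon_{j'}-\tfrac14d_{j'}(\beta')^2\Big).$$

The summands of $\Phi_{j-1}$ are proportional to the smoothing weights at step $j$. Conditionally on everything before $\epsilon_j$,

$$\mathbb E\,e^{d_j\epsilon_j/2-d_j^2/4}\le e^{-d_j^2/8}\le1-d_j^2/12 .$$

The weighted average of $d_j$ is $\bar d_j=a_{t,i}(\tilde y_{t,i}-f_{t,i})$. By Jensen's inequality, $\Phi_j\exp(\sum_{j'\le j}\bar d_{j'}^2/12)$ is a supermartingale. Markov's inequality gives, with probability at least $1-\delta$,

$$\tfrac1{12}\sum_j\bar d_j^2\le\ln(1/\delta)-\ln\Phi_{\rm final}.$$

For the tuple in the hypothesis, $\sum_jd_j^2\le1$ and $\mathbb E\exp\sum_j(-d_j\epsilon_j/2-d_j^2/8)\le1$. Keeping only its summand shows that, with probability at least $1-\delta$,

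$$\ln\Phi_{\rm final}\ge-\ln|\mathcal D|-\ln(1/\delta)-3/8.$$

The two bounds together prove the lemma. ∎

## Appendix B. Proof of Lemma 2

**Size.** Families I and III satisfy the size bound by the net estimates. There are at most $(2NT+1)^j\le e^{j\iota}$ lists of at most $j$ repairs, which covers Family II.

**Accuracy.** Family I always contains an accurate model. For ridge models, consider the potential $\|\beta_i-\theta_i\|^2_{V_{t,i}}$, and drop the subscripts.

The vector $\theta'$ produced by (1) minimizes the nonnegative quadratic $\beta\mapsto\|\beta-\theta\|_V^2+(x^\top\beta-\tilde y)^2$. Expanding this quadratic around its minimizer gives

$$\|\beta-\theta'\|^2_{V+xx^\top}\le\|\beta-\theta\|_V^2+(x^\top\beta-\tilde y)^2.\tag{3}$$

If $s\,x^\top(\beta-\theta)>\alpha\|x\|_{V^{-1}}$, the repair (2) changes the potential by

$$-2\alpha s\,x^\top(\beta-\theta)/\|x\|_{V^{-1}}+\alpha^2<-\alpha^2.\tag{4}$$

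For Family II, follow the realized history. In each cycle, apply repairs of the kind in (4) for as long as one is available. The sum of the $N$ potentials starts at no more than $N\le H$. By (3) and Lemma 1, with probability at least $1-2\delta$ its total increase is at most $12(H\iota+2\iota+1)\le24H\iota$, since $H\ge3$.

The number of repairs is therefore at most $25H\iota/\alpha^2=25\sqrt{MpH}$. The model with this list belongs to $\mathcal E$ and is accurate. Clipping preserves accuracy because $|f_{t,i}|\le1$.

For Family III, take $U\in\mathcal U$ nearest to $Q$. Apply Lemma 1 to each unit with $\delta/N$ in place of $\delta$. By (3), with probability at least $1-2\delta$ every potential stays below $1+12(K\iota+2\iota+1)\le\alpha^2$. The Cauchy–Schwarz inequality then gives accuracy.

**Widths.** The elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11) gives, for each unit,

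$$\sum_ta_{t,i}\|x_{t,i}\|^2_{V_{t,i}^{-1}}\le2p\ln(1+T/p)\le2p\iota .$$

There are $MT$ observations, so $\sum_t\langle a_t,w_t\rangle\le\sqrt{2\alpha^2MNpT\iota}$. In both families $\alpha^2Mp\le49G\iota$, which finishes the proof. ∎

## Appendix C. Proof of Proposition 1

Note that $L\ge\ln(|\mathcal E|/\delta)$. Let $\mathbb E_t$ condition on the past and on the features of cycle $t$. Omitting the index $t$ where possible, put

$$r=\langle a^*-\bar a,f\rangle\ge0,\quad o=\langle\bar a,w\rangle,\quad\mu^e=\mathbb E_tZ^e=\langle a^e-\bar a,f+2w\rangle,\quad\kappa^e=\eta^2v^e .$$

**Moments.** The covariance matrix $\Sigma$ of $a_t$ has zero row sums and nonpositive off-diagonal entries. Hence, for every $z\in\mathbb R^N$,

$$z^\top\Sigma z=\sum_{i<j}|\Sigma_{ij}|(z_i-z_j)^2\le2\sum_i\pi_iz_i^2 .$$

Take $z_i=(a_i^e-\bar a_i)f_i/\pi_i$. The selection then contributes at most $2v^e$ to the variance of $Z^e$. The independent errors contribute at most $v^e$. Thus $\operatorname{Var}_tZ^e\le3v^e$.

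The vector $a^e-\bar a$ has zero sum and $\ell_1$ norm at most $2M_0$. The entries of $f+2w$ lie in $[-1,5]$. So $|\mu^e|\le6M_0$ and $\eta|\mu^e|\le1/8$. Also $v^e\le2M_0N/(\gamma M)\le4N_0/\gamma$, so $\kappa^e\le1/2$. Therefore

$$\mathbb E_t\psi(\pm\eta Z^e)\le1\pm\eta\mu^e+\tfrac{\eta}{16}|\mu^e|+\tfrac32\kappa^e\le2.\tag{5}$$

Averaging over the models gives

$$\sum_e\rho(e)\mu^e=0,\qquad\sum_e\rho(e)|\mu^e|\le2r+4o,\qquad\sum_e\rho(e)v^e=\sum_i\frac{\bar a_i(1-\bar a_i)}{\pi_i}\le2N_0.\tag{6}$$

For the middle bound, write $\mu^e=r-\langle a^*-a^e,f\rangle+2\langle a^e,w\rangle-2o$. Both inner products are nonnegative, and their averages are $r$ and $o$.

**Total weight.** Since $e^{2\kappa^e}\le1+4\kappa^e$, (5) gives

$$\mathbb E_t\,\psi(\eta Z^e)e^{2\kappa^e}\le1+\eta\mu^e+\tfrac\eta{16}|\mu^e|+10\kappa^e.$$

By (6), the total weight grows in conditional expectation by a factor of at most $\exp(\eta r/8+\eta o/4+20\eta^2N_0)$. With probability at least $1-\delta$, therefore,

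$$\ln\sum_eW_{T+1}(e)\le L+\eta\sum_t\big(\tfrac18r_t+\tfrac14o_t\big)+20\eta^2N_0T.\tag{7}$$

**Individual weights.** We have $\psi>0$ and $\psi(z)\psi(-z)=1+z^4/4\ge1$. By (5),

$$\mathbb E_t\frac{W_t(e)}{W_{t+1}(e)}\le e^{-2\kappa^e}\,\mathbb E_t\psi(-\eta Z^e)\le\exp\big(-\eta\mu^e+\tfrac\eta{16}|\mu^e|\big).$$

Markov's inequality and a union bound show that, with probability at least $1-\delta$, for all $e$ simultaneously,

$$\ln W_{T+1}(e)\ge\eta\sum_t\big(\mu_t^e-\tfrac1{16}|\mu_t^e|\big)-L.\tag{8}$$

An accurate model satisfies

$$\langle a^e,f+2w\rangle\ge\langle a^e,g^e+w\rangle\ge\langle a^*,g^e+w\rangle\ge\langle a^*,f\rangle,$$

so $\mu^e\ge r-2o$. The map $z\mapsto z-|z|/16$ is increasing. Hence each summand in (8) is at least $\frac{15}{16}r_t-\frac{17}8o_t$. Comparing (7) with (8) yields

$$\sum_tr_t\le3\sum_to_t+3L/\eta+25\eta N_0T.\tag{9}$$

**Realized regret.** For adapted $X_t\in[0,B]$, each of the following holds with probability at least $1-\delta$:

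$$\sum X_t\le2\sum\mathbb E_tX_t+B\ln\tfrac1\delta,\qquad\sum\mathbb E_tX_t\le2\sum X_t+2B\ln\tfrac1\delta.\tag{10}$$

They follow from Markov's inequality and the bounds $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

The regret of cycle $t$ lies in $[0,2M_0]$ and has conditional mean at most $r_t+2\gamma M_0$. Moreover,

$$2\gamma M_0T\le\eta N_0T,\qquad o_t\le2\langle\pi_t,w_t\rangle,\qquad L/\eta\le\sqrt{N_0TL}+48M_0L .$$

The first inequality of (10), together with (9), proves the proposition. ∎

## Appendix D. Proof of Theorem 1

If $T<16L$, then $R(T)\le32M_0L$. Otherwise, combine Lemma 2 with Proposition 1. It remains to bound the widths.

For Family I, $\sum_t\langle\pi_t,w_t\rangle\le1$. Families II and III are used only when $M=M_0$ and $N\le2N_0$. For them, Lemma 2 and the second inequality of (10) give

$$\sum_t\langle\pi_t,w_t\rangle\le20\iota\sqrt{2N_0GT}+4M_0\iota .$$

The failure probabilities add up to at most $6\delta$. ∎

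## Appendix E. Proof of Theorem 2

We construct a random instance and bound its average regret. It suffices to treat deterministic algorithms, by conditioning on the algorithm's seed.

Each construction has $J\le Np^2$ stages of equal length. We assume that $J$ divides $T$. Otherwise, give zero features in the leftover cycles, which are fewer than half of all cycles. Sections E.1–E.5 treat $M\le N/2$, and Section E.6 treats $M>N/2$.

In the main construction, one hidden team of units has rewards of size about $\Delta$ and unknown sign. The features are chosen so that every candidate for this role has conditional mean reward zero, *whatever its actual role is*. The outcomes then reveal almost nothing about the roles, and the learner cannot concentrate its budget on the hidden team.

### E.1 Dimensions

We use $g$ *cohorts* of at most $q$ units each. We also use $P$ disjoint sets of at most $d_0$ coordinates, called *rooms*.

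- **Case A**, $p\ge N_0$. Set $P=1$, $d_0=p$, $q=\min\{K-1,N_0\}$ and $g=\lfloor N_0/q\rfloor$.
- **Case B**, $p<N_0$. Set $P=g=\lfloor p/K\rfloor$, $d_0=K$ and $q=\lfloor N_0/g\rfloor$.

In Case A, $q\ge K/2$ and $H\le3Kp$. In Case B, $q\ge NK/(4p)$ and $H\le2KN$. So in both cases

$$q\ge H/(8p),\qquad N/4\le gq\le N_0,\qquad p/2\le Pd_0\le p,\qquad d_0\ge K.$$

Define

$$b=\max\Big\{1,\Big\lfloor\min\big\{\sqrt{q/(2M)},\,d_0/4\big\}\Big\rfloor\Big\}.$$

Let $k=2$ if $b=1$, and $k=4$ otherwise. Put $\ell=\lfloor d_0/(kb)\rfloor\ge1$. Each room has $d=k\ell b$ coordinates, split into $k\ell$ *blocks* of size $b$.

Each cohort consists of $2b^2-1$ numbered *teams* of $m=\lfloor q/(2b^2-1)\rfloor$ units. The $n=g(2b^2-1)m$ units in the cohorts are the *candidates*, and $N/8\le n\le N_0$.

Let $\bar m=\min\{m,M\}$. If $b=1$ then $m=q$, and if $b\ge2$ then $m\ge M$. Thus $\bar m=\min\{q,M\}$. Among the other units, $M-\bar m$ are *anchors*. The remaining ones, at least $\bar m$ in number, are *idle* and have zero coefficients and features.

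Time is split into $P$ *epochs*. An epoch has $b^2$ *periods*, and a period has $\ell$ *stages*. Hence $J=Pb^2\ell=Pdb/k$ lies between $pb/16$ and $p^2$.

Treating $q\le M$ and $q>M$ separately gives $\bar mb\ge\frac18\min\{q,\sqrt{qM},MK\}\ge G/(64p)$. Consequently,

$$\bar m\,nJ\ge2^{-13}NG.\tag{11}$$

Finally, set

$$h=\Big\lceil\frac{40\bar mT}{nJ}\Big\rceil,\qquad\Delta^2=\frac{10^{-8}}h\le\frac{10^{-8}Np^2}T,\qquad\sigma^2=\frac{10^{-8}}{N^3p}.$$

### E.2 The random instance

We ignore the norm constraints until Section E.5.

**Coefficients.** Number cohorts, rooms and epochs from zero. Draw a hidden index $\omega$ uniformly from $\{0,\dots,g-1\}$.

In Case A, the units of cohort $\omega$ get independent $\mathcal N(0,\sigma^2I_d)$ coefficients on the only room. In Case B, all candidates get such coefficients on room $\omega$. All other entries of the candidates' coefficients are zero.

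An anchor's coefficient is $\sigma$ times the first basis vector of the room just used. Its feature is $\Delta/\sigma$ times the sum of the first basis vectors of all rooms. Its mean reward is thus $\Delta$ for every $\omega$.

The rank of $\Theta$ is at most $q+1\le K$ in Case A, and at most $d\le K$ in Case B.

**Epochs.** In epoch $e$, the features of cohort $j$ are supported on room $(j+e)\bmod P$. Call cohort $(\omega-e)\bmod g$ *live*. All other candidates have $f_{t,i}=0$. Each cohort is live in at most one epoch.

For every candidate, keep a nominal posterior $\mathcal N(\theta,\Lambda^{-1})$ on its current room. This is the usual Gaussian regression posterior, computed from the prior $\mathcal N(0,\sigma^2I_d)$ and that unit's observations in the current epoch.

**Periods.** No team is retired at the start of an epoch. At the start of a period, draw a hidden index $\tau$ uniformly from the unretired team numbers. Team $\tau$ of the live cohort is *active*. The other unretired units of the live cohort are *waiting*.

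At the end of the period, $\tau$ is published, and team $\tau$ of *every* cohort is retired. Retired units have zero features for the rest of the epoch. At least $n/2$ candidates are unretired in every period.

At the start of a period, let $(\bar\theta,\bar\Lambda)$ be the current value of a candidate's $(\theta,\Lambda)$. For a vector $z$, write $z^{(j)}$ for its projection on block $j$. A vector $z\in\mathbb R^d$ is published for each unretired candidate as follows.

- For an active unit, let $\xi=\bar\Lambda^{1/2}(\beta-\bar\theta)$. Publish $z^{(j)}=s_j\xi^{(j)}$, where the $s_j$ are hidden independent uniform signs.
- For any other unit, publish a fresh $z\sim\mathcal N(0,I_d)$.

Put $u_j=\bar\Lambda^{1/2}z^{(j)}/\|z^{(j)}\|^2$. For an active unit,

$$u_j^\top(\beta-\bar\theta)=s_j.\tag{12}$$

Call block $j$ *long* if $\|z^{(j)}\|^2\ge10^{-4}b$.

**Stages.** Each stage of a period uses its own $k$ blocks. For an unretired candidate, let $A\in\mathbb R^{d\times k}$ have the corresponding vectors $u_j$ as its columns.

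The candidate is *exhausted* once it has been monitored $h$ times in the stage. It is *on* if it is not exhausted and all $k$ blocks are long. If it is not on, its feature is zero. If it is on, its feature is

$$x=\Delta A\phi,$$

where the unit vector $\phi\in\mathbb R^k$ is chosen in each cycle as follows.

Keep a nominal distribution $\nu$ on $\{-1,1\}^k$, uniform at the start of the stage. After each observation made while the unit is on, update $\nu$ by Bayes' rule for the model $y\sim\mathcal N(\Delta\phi^\top s,1)$. Choose $\phi$ by a fixed measurable rule, subject to

$$\phi\perp\mathbb E_\nu s,\qquad\text{and, if }b\ge2,\qquad\phi\perp A^\top\bar\theta,\quad\phi\perp A^\top\theta.\tag{13}$$

There are $k-1$ constraints, so such a $\phi$ exists. If $b=1$, then $\bar\theta=0$ and there are no waiting units.

The *record* consists of the selections, the outcomes and everything published. All features, and hence the learner's next selection, are functions of the record. Let $\mathcal G_t$ contain the record before the outcomes of cycle $t$, the index $\omega$, and all indices $\tau$ drawn so far.

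### E.3 The roles stay hidden

**Lemma 3.** *Given $\mathcal G_t$, the candidates' coefficient vectors are independent, and the following hold.*

1. *A waiting unit's coefficient vector has law $\mathcal N(\theta,\Lambda^{-1})$.*
2. *An active unit's signs $s$ for the current stage have law $\nu$. If the unit is on, then $f_{t,i}=\Delta\phi^\top s$.*
3. *Every candidate has $\mathbb E[f_{t,i}\mid\mathcal G_t]=0$. Either $|f_{t,i}|\le2\Delta$, or $f_{t,i}$ is conditionally Gaussian with variance at most $10^4\Delta^2$.*

*Moreover, the vectors published at the start of a period are independent standard Gaussians, given the earlier record, $\omega$ and the indices $\tau$ drawn so far.*

*Proof.* We use induction along the record. Features and selections are functions of the conditioning variables, and a new $\tau$ is drawn independently of the coefficients. None of these changes the posterior. Each published vector and each outcome involves one coefficient vector and its own independent randomness. So the posterior remains a product over units.

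Before its live epoch, a unit's data do not depend on its coefficients. While it waits, its published vectors are fresh and its outcomes follow the Gaussian regression model. This proves part 1.

When the unit becomes active, $\xi$ is therefore standard Gaussian. By symmetry, $z$ is standard Gaussian and independent of the signs. This proves the last assertion of the lemma.

By (12) and (13), an active unit that is on has $f_{t,i}=\Delta\phi^\top(s+A^\top\bar\theta)=\Delta\phi^\top s$. The outcomes of a stage thus involve only that stage's signs, through the likelihood that defines $\nu$. This proves part 2.

For part 3, an active unit that is on has $|f_{t,i}|\le2\Delta$ and mean $\Delta\phi^\top\mathbb E_\nu s=0$. A waiting unit that is on has mean $\Delta\phi^\top A^\top\theta=0$. Its variance is

$$x^\top\Lambda^{-1}x\le x^\top\bar\Lambda^{-1}x=\Delta^2\sum_j\phi_j^2/\|z^{(j)}\|^2\le10^4\Delta^2 .$$

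All other candidates have $f_{t,i}=0$. ∎

Let $\mathbb P$ be the joint law of $\omega$, the indices $\tau$ and the record. Define $\mathbb P_0$ by the same rules, except that all published vectors and all candidate outcomes are fresh standard Gaussians.

**Lemma 4.** *The total variation distance between $\mathbb P$ and $\mathbb P_0$ is at most $0.1$.*

*Proof.* Apply the chain rule for Kullback–Leibler divergence. By Lemma 3, only candidate outcomes contribute, and they are conditionally independent within a cycle.

Let $f'$ be an independent copy of a random mean $f$. The divergence of the law of $f+\mathcal N(0,1)$ from $\mathcal N(0,1)$ is at most their $\chi^2$-divergence, which equals $\mathbb Ee^{ff'}-1$.

If $\mathbb Ef=0$ and $|f|\le2\Delta$, this is at most $16\Delta^4$, because $e^z\le1+z+z^2$ for $|z|\le1$. If $f\sim\mathcal N(0,v)$ with $v\le10^4\Delta^2$, it equals $(1-v^2)^{-1/2}-1\le v^2$. Hence

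$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le10^8MT\Delta^4\le10^{-8}N^3p^4/T\le10^{-8}.$$

Pinsker's inequality completes the proof. ∎

### E.4 Regret

Consider the following selection. Take all anchors and a uniformly random set of $\bar m$ active units, and replace each unit of negative mean by an idle one. The optimal selection is at least as good, so

$$\langle a_t^*,f_t\rangle\ge(M-\bar m)\Delta+\frac{\bar m}m\sum_{i\text{ active}}(f_{t,i})_+ .$$

Suppose the learner monitors $n_t$ candidates in cycle $t$. It then misses at least $(n_t-\bar m)_+$ anchors. By Lemma 3, it earns zero from candidates in expectation, and $\mathbb E[(f_{t,i})_+\mid\mathcal G_t]=\frac12\mathbb E[|f_{t,i}|\mid\mathcal G_t]$. Therefore

$$\mathbb ER(T)\ge\Delta\sum_t\mathbb E(n_t-\bar m)_++\frac{\bar m}{2m}\sum_t\mathbb E\sum_{i\text{ active}}|f_{t,i}|.\tag{14}$$

We claim that

$$\mathbb ER(T)\ge\bar m\Delta T/16.\tag{15}$$

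If $\sum_t\mathbb En_t>2\bar mT$, the first term of (14) proves this. Assume from now on that $\sum_t\mathbb En_t\le2\bar mT$.

Call an unretired candidate *unresolved* if it is on and $\nu(s)\ge2^{-k-1}$ for all $s$. Under uniform signs, $\phi^\top s$ has second moment one and absolute value at most two. Its mean absolute value is thus at least $1/2$. So an unresolved active unit satisfies

$$\mathbb E[|f_{t,i}|\mid\mathcal G_t]\ge\Delta/4.\tag{16}$$

Let $X$ be the time average of the fraction of active units that are unresolved. Let $Y$ be the time average of the fraction of unretired candidates that are exhausted. Exhausting a unit takes $h$ observations and affects at most $T/J$ cycles. Hence

$$Y\le\frac{2\sum_tn_t}{nJh},\qquad\text{so}\qquad\mathbb EY\le0.1 .$$

Under $\mathbb P_0$, three facts hold.

- Given the record so far, the active team is uniform among the unretired teams of all cohorts.
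- By the chi-square Chernoff bound, a block fails to be long with probability at most $(10^{-4}e)^{b/2}<0.017$. So all $k$ blocks are long with probability at least $0.93$.
- For a fixed $s$, the log-likelihood ratio behind $\nu$ is $\sum\big(\Delta\phi^\top s\,y-\Delta^2(\phi^\top s)^2/2\big)$, summed over at most $h$ observations. Its martingale part has variance at most $4\cdot10^{-8}$, and its other part has size at most $2\cdot10^{-8}$. By Chebyshev's inequality, all $2^k$ such sums lie in $[-1/3,1/3]$ with probability at least $0.99$. In that case $\nu(s)\ge2^{-k}e^{-2/3}\ge2^{-k-1}$ for all $s$.

These facts give $\mathbb E_0X\ge0.92-\mathbb E_0Y$. Both $X$ and $Y$ lie in $[0,1]$, so Lemma 4 gives $\mathbb EX\ge0.92-0.1-0.2\ge1/2$. Substituting (16) into (14) proves (15).

### E.5 Enforcing the norm constraints

Fix a candidate and a period in which it is unretired. Since $z$ is conditionally standard Gaussian,

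$$\mathbb E\Big[\sum_{j\text{ long}}\|u_j\|^2\ \Big|\ \text{earlier record}\Big]\le10^8b^{-2}\operatorname{tr}\bar\Lambda .$$

In each stage, the candidate has at most $h$ observations with nonzero features. Each has $\|x\|^2\le\Delta^2\|A\|_F^2$. So over the period, $\operatorname{tr}\Lambda$ grows by at most $10^{-8}\sum_{j\text{ long}}\|u_j\|^2$.

The expected trace therefore grows by a factor of at most $1+b^{-2}$ per period. It stays below $3d/\sigma^2$ during the $b^2$ periods of an epoch.

Let $\Gamma$ be the sum of $\|u_j\|^2$ over all candidates, periods and long blocks. Then $\mathbb E\Gamma\le3\cdot10^8Np/\sigma^2$, and every candidate feature satisfies $\|x\|^2\le\Delta^2\Gamma$. Anchor features have squared norm $P\Delta^2/\sigma^2\le1$. Also $\mathbb E\|\Theta\|_F^2\le Np\sigma^2$.

Let $\mathcal B$ be the event that $\|\Theta\|_F>1$ or that some feature has norm above one. For $T\ge CN^7p^4$, Markov's inequality gives

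$$\Pr(\mathcal B)\le\frac{10^{-8}}{N^2}+\frac{3\cdot10^8N^5p^4}T\le\frac{2\cdot10^{-8}}{N^2}.$$

We have $R(T)\le\sum_{t,i}|f_{t,i}|$. Lemma 3 then gives $(\mathbb ER(T)^2)^{1/2}\le100NT\Delta$. By the Cauchy–Schwarz inequality, $\mathbb E[R(T)\mathbf 1_{\mathcal B}]\le\Delta T/32$.

Now draw all the randomness of the construction in advance, except the measurement errors. If $\|\Theta\|_F>1$, use the zero instance. Otherwise, follow the construction until some feature would have norm above one, and use zero features from then on.

Every draw now defines a valid instance. Its regret is nonnegative, and it is unchanged outside $\mathcal B$. By (15), the bound $h\le80\bar mT/(nJ)$ and (11), the average regret is at least

$$\bar m\Delta T/32\ \ge\ c\sqrt{\bar m\,nJT}\ \ge\ c'\sqrt{NGT}$$

for an absolute constant $c'>0$. Some draw attains this average, which proves the theorem for $M\le N/2$.

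### E.6 The case $M>N/2$

Here Assouad's method suffices. Let $\sigma=(Np)^{-1/2}$. We assign $d_1\ge H/(8N)$ coordinates to each unit, so that all assigned entries of $\Theta$ are independent and uniform on $\{-\sigma,\sigma\}$.

- If $p\le N$, assign the first $d_1=K$ coordinates to every unit, and set the other entries to zero.
- If $p>N$, split the units into $K$ classes of size at most $\lceil N/K\rceil$. Each class shares an independent uniform vector in $\{-\sigma,\sigma\}^p$. Assign to its members disjoint sets of $d_1=\lfloor p/\lceil N/K\rceil\rfloor\ge pK/(4N)$ coordinates.

In both cases $\Theta$ has rank at most $K$ and $\|\Theta\|_F\le1$.

Use $J=d_1\lfloor N/N_0\rfloor\ge H/(16N_0)$ stages, and let $\Delta=\frac12\sqrt{J/T}\le\sigma$. Each stage tests $N_0$ distinct units, each on an assigned coordinate that it has not used before. A tested unit's feature is $\Delta/\sigma$ times the corresponding basis vector, so its mean is $\pm\Delta$. The other $M$ units have zero features.

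The optimal selection takes all positive units and no negative ones. So each positive unit omitted, and each negative unit selected, costs $\Delta$.

Flipping one tested sign changes the law of the history by Kullback–Leibler divergence at most $2\Delta^2T/J=1/2$. The total variation distance is then at most $1/2$. Each decision about a tested unit is therefore wrong with average probability at least $1/4$. It follows that

$$\mathbb ER(T)\ge\frac{N_0T\Delta}4\ge\frac{\sqrt{N_0HT}}{32}\ge\frac{\sqrt{(N-M)GT}}{32}.\qquad∎$$
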